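\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Correlation and Linear Complexity of Multiplicative Binary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounds on finitely many correlation measures of a binary sequence guarantee, in general, an $N$th linear complexity of order only $\log N$. We show that they guarantee $N^{1-\eps}$ when the sequence is a function of a completely multiplicative map into a group of fixed size. For large $N$, any such sequence of smaller complexity has an almost full correlation peak of bounded order.

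As a consequence, the Legendre sequence, Hall's sextic residue sequence and all other nontrivial cyclotomic sequences of fixed order and prime period $p\to\infty$ have $N$th linear complexity $N^{1-o(1)}$ for $\sqrt p(\log p)^2\le N\le p$. For Hall's sequence the correlation measure had given $(\log N)^2$. For these sequences we also obtain the true order $N$ when $N$ is a fixed fraction of $p$. Assuming a zero-free half-plane for Dirichlet $L$-functions, we lose only a power of $\log p$ for every $N\le p$.
\end{abstract}

\section{Introduction}

Let $\cS=(s_n)_{n=0}^\infty$ be a sequence over $\F_2$. Its \emph{$N$th linear complexity} $L(\cS,N)$ is the least length $L\ge0$ of a recurrence
$$
s_{n+L}=c_{L-1}s_{n+L-1}+\ldots+c_0s_n,\qquad 0\le n<N-L,
$$
with coefficients in $\F_2$. For a random sequence it is close to $N/2$. The \emph{$K$-error} version $L_K(\cS,N)$ is the least $N$th linear complexity that can be reached by changing at most $K$ terms, so $L_0(\cS,N)=L(\cS,N)$.

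The \emph{correlation measure of order $k$} of Mauduit and S\'ark\"ozy~\cite{MS} is
$$
C_k(\cS,N)=\max\left|\sum_{n=0}^{U-1}(-1)^{s_{n+d_1}+\ldots+s_{n+d_k}}\right|,
$$
with the maximum over all $U\ge1$ and $0\le d_1<\ldots<d_k\le N-U$.

Brandst\"atter and Winterhof~\cite{BW} showed that small correlation measures force a large linear complexity. Chen, G\'omez, G\'omez-P\'erez and Tirkel~\cite{CGGT} sharpened their inequality by means of the Hamming bound. For $3\le k_0<\sqrt N$, their result reads
\begin{equation}\label{eq:CGGT}
C_k(\cS,N)<N/2\ \text{ for all }k<k_0\quad\Longrightarrow\quad L(\cS,N)\gg k_0\log N .
\end{equation}

A main use of such inequalities is the following class. Let $p$ be a prime and $m\ge2$ a divisor of $p-1$. A \emph{cyclotomic sequence of order $m$} is a $p$-periodic binary sequence that is constant on each coset of the $m$th powers in $\F_p^*$. We always require that it is not constant on the whole of $\F_p^*$. Its linear complexity over a full period is at least $(p-1)/m$, but this says nothing about shorter initial segments.

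For the Legendre sequence, where $m=2$, Equation~\eqref{eq:CGGT} gives $L(\cS,N)\gg N/\sqrt p$ for $N\le p$. Winterhof~\cite[Section~3.3]{W} asks for a bound closer to the conjectured $N/2+o(N)$. Gr\"unberger and Winterhof~\cite{GW} obtained $N/2+O(1)$ when $p\equiv\pm3\pmod 8$, from the identity $s_{2n}=s_n+1$, which fails for the other primes. Much less is known for $m>2$. For Hall's sextic sequence, Aly and Winterhof~\cite{AW} proved a logarithmic bound and asked for a better one, and~\cite{CGGT} gives $(\log N)^2$ for $N\ge p^{1/2+\eps}$.

In this work we prove a much stronger form of~\eqref{eq:CGGT} for a class containing all these sequences. We say that $\cS$ is \emph{multiplicative with $m$ classes up to $N$} if
$$
s_n=F(\chi(n)),\qquad 1\le n<N,
$$
where $\chi$ is a completely multiplicative map from the positive integers to an abelian group $G$ of order $m$, and $F:G\to\F_2$ is arbitrary. For such sequences and large $N$, a number $k_0$ depending only on $m$ and $\eps$ suffices to give $L(\cS,N)>N^{1-\eps}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:result}).

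For every cyclotomic sequence of fixed order $m$ and sufficiently large period $p$, we then obtain:
\begin{itemize}
\item $L(\cS,N)>N^{1-\eps}$ for $\sqrt p(\log p)^2\le N\le p$ (Corollary~\ref{cor:cyclotomic});
\item $L(\cS,N)\gg N$ for $cp\le N\le p$, with $c>0$ fixed (Theorem~\ref{thm:long});
\item $L(\cS,N)\ge\lfloor N/(m\log p)^{O(1)}\rfloor$ for all $N\le p$, if the Dirichlet $L$-functions have no zeros in some half-plane $\Re s>\sigma$ with $\sigma<1$ (Theorem~\ref{thm:short}).
\end{itemize}
The first two bounds are unconditional. The third is uniform in $m$.

Our proofs compare decimations of a sequence. That an identity between decimations restricts the linear complexity is the idea of~\cite{GW}. We count exceptional characters by applying the large sieve to smooth numbers, an argument due to Linnik~\cite{Li}. Theorem~\ref{thm:main} can also be seen as a finite analogue, in characteristic two, of S\'ark\"ozy's description~\cite{Sa} of the multiplicative functions that satisfy a linear recurrence.

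The letters $\ell$ and $\ell'$ always denote primes. A positive integer is \emph{$z$-smooth} if it has no prime factor greater than $z$, and $\Psi(x,z)$ counts the $z$-smooth integers up to $x$.

\section{Higher-order correlation of multiplicative sequences}

We show in this section that a short recurrence forces a multiplicative sequence to be close to a sum of boundedly many periodic sequences. We begin with two groups of standard facts.

For a periodic sequence $u:\Z\to\F_2$, let $\lambda(u)$ be its linear complexity. Its \emph{decimation} by $a\ge1$ is $D_au(n)=u(an)$. For the next lemma see~\cite[Chapter~8]{LN}. The claim on progressions is the Cayley--Hamilton theorem for a power of the companion matrix.

\begin{lemma}\label{lem:basic}
Let $u,v:\Z\to\F_2$ be periodic.
\begin{enumerate}
\item[(a)] We have $\lambda(u+v)\le\lambda(u)+\lambda(v)$, and $n\mapsto u(an+b)$ has linear complexity at most $\lambda(u)$.
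\item[(b)] If $u$ vanishes at $\lambda(u)$ consecutive integers, then $u=0$.
\item[(c)] If the least period $T$ of $u$ is odd, there is a unique representation
$$
u(n)=\sum_{\alpha\in A}c_\alpha\alpha^n
$$
with a finite set $A\subset\overline{\F}_2^{\,*}$ and all $c_\alpha\ne0$. Moreover, $|A|=\lambda(u)$, and $T$ is the least common multiple of the orders of the elements of $A$.
\end{enumerate}
\end{lemma}

We call $A$ the \emph{spectrum} of $u$. Let $\cQ$ be the set of orders of its elements, and let $u_q$ collect the terms in which $\alpha$ has order $q$. Since $c_{\alpha^2}=c_\alpha^2$, each $u_q$ is a binary sequence of period $q$, and
\begin{equation}\label{eq:decomp}
u=\sum_{q\in\cQ}u_q,\qquad \lambda(u)=\sum_{q\in\cQ}\lambda(u_q).
\end{equation}

The second lemma contains two estimates for smooth numbers~\cite[Section~7.1]{MV} and a case of the large sieve~\cite[Theorem~7.13]{IK}.

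\begin{lemma}\label{lem:analytic}\leavevmode
\begin{enumerate}
\item[(a)] For $\delta>0$ there is $\rho>0$ such that $\Psi(x,N^\delta)\ge\rho x$ for all large $N$ and $1\le x\le N^2$.
\item[(b)] For fixed $a>1$ we have $\Psi(x,(\log x)^a)=x^{1-1/a+o(1)}$.
\item[(c)] For $Y\subseteq\{1,\ldots,N^2\}$,
$$
\sum_\psi\Big|\sum_{n\in Y}\psi(n)\Big|^2\le2N^2|Y|,
$$
where $\psi$ runs over the primitive Dirichlet characters of conductor at most $N$.
\end{enumerate}
\end{lemma}

Now let $\cS$ be multiplicative with $m$ classes up to $N$, and suppose that $L_K(\cS,N)\le L$ for an integer $L\ge1$. Continue the modified sequence by its recurrence. The result is periodic from index $L$ on. Hence there is a periodic $u:\Z\to\F_2$ such that
\begin{equation}\label{eq:u}
\lambda(u)\le L,\qquad u(n)=s_n\ \text{ for all but at most $K$ integers }n\in[L,N).
\end{equation}
We keep this notation from now on, and write $T$ for the least period of $u$.

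\begin{lemma}\label{lem:compare}
Let $1\le a<b$ and $\chi(a)=\chi(b)$. If $v=D_au+D_bu$ is nonzero, then
$$
\frac Nb<\frac La+(2K+1)\lambda(v).
$$
\end{lemma}
\begin{proof}
For $L/a\le n<N/b$, both $an$ and $bn$ lie in $[L,N)$, and $s_{an}=s_{bn}$. So $v(n)=0$ on this interval, with at most $2K$ exceptions. If the inequality fails, the interval contains $2K+1$ disjoint blocks of $\lambda(v)$ consecutive integers. Then $v$ vanishes on one of them, and $v=0$.
\end{proof}

A recurrence of length $L$ can have roots of order exponential in $L$. The next lemma is what rules this out.

\begin{lemma}\label{lem:invariance}
Let $z\ge2$ and let $\cM$ be the set of $z$-smooth integers. Suppose that every value of $\chi$ on $\cM$ is also taken on $[1,B]$, which is always true for $B=z^{m-1}$. If $(4K+3)LBz\le N$, the following hold.
\begin{enumerate}
\item[(a)] The period $T$ has no prime factor $\ell\le z$. In particular, \eqref{eq:decomp} applies.
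\item[(b)] If $a,b\in\cM$ and $\chi(a)=\chi(b)$, then $D_au=D_bu$, and $D_au_q=D_bu_q$ for all $q\in\cQ$.
\item[(c)] For $q\in\cQ$, the set $\cM$ meets at most $m\lambda(u_q)$ residue classes modulo $q$. In particular, $\Psi(q,z)\le m\lambda(u_q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a product of at least $m$ primes, two initial partial products (the empty one included) have the same image under $\chi$. The factors between them can be deleted. This shows that $B=z^{m-1}$ is admissible.

Since $\lambda(D_au+D_bu)\le2L$, Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:small}
D_au=D_bu\qquad\text{if }a,b\le Bz\text{ and }\chi(a)=\chi(b).
\end{equation}
We claim that for each $a\in\cM$ there is $r\le B$ with $\chi(r)=\chi(a)$ and $D_au=D_ru$. This is clear for $a=1$. Assume it for $a$, let $\ell\le z$, and choose $r'\le B$ with $\chi(r')=\chi(\ell a)$. Then~\eqref{eq:small} gives
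$$
D_{\ell a}u=D_\ell D_ru=D_{\ell r}u=D_{r'}u,
$$
and the claim follows by induction. Together with~\eqref{eq:small}, it proves the first part of (b).

In particular, $u=D_{\ell^m}u$ for $\ell\le z$. If $\ell$ divided $T$, the right side would have period $T/\ell$. This proves (a). Hence raising to a power $a\in\cM$ permutes the $T$th roots of unity and preserves their orders. Comparing the terms of order $q$ in $D_au=D_bu$ finishes (b).

For (c), fix $\alpha$ in the spectrum of $u_q$. For $a\in\cM$, the power $\alpha^a$ determines $a\bmod q$ and lies in the spectrum of $D_au_q$. By (b) there are at most $m$ such spectra, each of size $\lambda(u_q)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $m\ge1$ and $0<\eps<1$, put $\delta=\eps/(2m)$, and let $N$ be sufficiently large. Let $\cS$ be multiplicative with $m$ classes up to $N$. Suppose that, for some integers $K\ge0$ and $L\ge1$,
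$$
L_K(\cS,N)\le L\qquad\text{and}\qquad(K+1)L\le N^{1-\eps}.
$$
Then all but $O(N^{1-\delta})$ of the first $N$ terms of $\cS$ agree with a sum of $O(1)$ periodic binary sequences, each of period $O(L)$. Moreover,
$$
C_k(\cS,N)\ge N-O(N^{1-\delta})
$$
for some even $k$ with $2\le k\le k_0$. The number $k_0$, the threshold for $N$ and the implied constants depend only on $m$ and $\eps$.
\end{theorem}

\begin{proof}
Put $z=N^\delta$ and $B=z^{m-1}$. Then $(4K+3)LBz\le4N^{1-\eps/2}\le N$, so Lemma~\ref{lem:invariance} applies. Let $\rho$ be as in Lemma~\ref{lem:analytic}(a).

\medskip\noindent\emph{Step 1: the orders are small.}
Let $q\in\cQ$. If $q>N$, then $\rho N\le\Psi(q,z)\le mL$, which is false for large $N$. So $q\le N$, and $\rho q\le\Psi(q,z)\le mL$ gives
\begin{equation}\label{eq:orders}
q\le mL/\rho.
\end{equation}
All prime factors of $q$ exceed $z$, so there are at most $1/\delta$ of them.

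\medskip\noindent\emph{Step 2: boundedly many characters control all the $u_q$.}
Let
$$
H=\{h\in\cM:\chi(h)=1\},
$$
and let $\Xi$ be the set of primitive Dirichlet characters of conductor at most $N$ that equal $1$ on $H$.

If $a,b\in\cM$ and $\chi(a)=\chi(b)$, then $ab^{m-1}$ and $b^m$ lie in $H$. Thus $\psi(a)=\psi(b)\ne0$ for $\psi\in\Xi$. Choose $Y\subseteq\cM\cap[1,N^2]$ on which $\chi$ is constant, with $|Y|\ge\rho N^2/m$. The large sieve gives $|\Xi|\,|Y|^2\le2N^2|Y|$, so
$$
|\Xi|\le R:=\lceil2m/\rho\rceil.
$$
The distinct powers of $\psi\in\Xi$ are induced by distinct members of $\Xi$, so $\psi$ has order at most $R$. Define the \emph{type} of a positive integer $a$ to be $\big(\chi(a),(\psi(a))_{\psi\in\Xi}\big)$. There are at most $m(R+1)^R$ types.

For $q\in\cQ$, let $\Xi_q$ consist of the members of $\Xi$ whose conductor divides $q$. The image of $H$ in $(\Z/q\Z)^*$ is a subgroup, and every character modulo $q$ that is trivial on it is induced by a member of $\Xi_q$. So if $a,b$ are coprime to $q$ and no member of $\Xi_q$ separates them, then $a\equiv hb\pmod q$ for some $h\in H$. As $D_hu_q=u_q$, we get
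\begin{equation}\label{eq:type}
\gcd(ab,q)=1,\ \ \psi(a)=\psi(b)\text{ for all }\psi\in\Xi_q\quad\Longrightarrow\quad D_au_q=D_bu_q.
\end{equation}

\medskip\noindent\emph{Step 3: few primes divide $T$.}
We show that
\begin{equation}\label{eq:sparse}
\sum_{\ell\mid T}\frac1\ell\ll N^{-\delta}.
\end{equation}
For a large prime $\ell$ we know only about $N/\ell$ terms of $D_\ell u$, which may be far fewer than $L$. The point is that most components cancel when two primes of the same type are compared.

Give each prime the weight
$$
w(\ell)=\sum_{q\in\cQ,\ \ell\mid q}\lambda(u_q).
$$
By Step~1 and~\eqref{eq:decomp}, the weights add up to at most $L/\delta$. Fix $E\ge z$, and call a prime $\ell\in(E,2E]$ \emph{light} if
$$
w(\ell)\le\frac{N}{16(2K+1)E}.
$$
All but $O((K+1)LE/N)=O(EN^{-\eps})$ primes in $(E,2E]$ are light.

Let $\ell\ne\ell'$ be light primes of the same type, and put $v=D_\ell u+D_{\ell'}u$. By~\eqref{eq:type}, only the $q$ divisible by $\ell$ or $\ell'$ contribute to $v$. Therefore
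$$
\lambda(v)\le2\big(w(\ell)+w(\ell')\big)\le\frac{N}{4(2K+1)E}.
$$
If $v\ne0$, Lemma~\ref{lem:compare} yields $N/(2E)<L/E+N/(4E)$. This means $L>N/4$, which is false. Hence
\begin{equation}\label{eq:light}
D_\ell u=D_{\ell'}u.
\end{equation}

Suppose now that more than $1/\delta$ light primes of one type divide $T$. Let $\ell$ be one of them, and let $q_0$ be the largest multiple of $\ell$ in $\cQ$. By Step~1, another of these primes, say $\ell'$, does not divide $q_0$. Take $\alpha$ of order $q_0$ in the spectrum $A$ of $u$.

Any $\beta\ne\alpha$ with $\beta^{\ell'}=\alpha^{\ell'}$ has order $q_0\ell'$, so it is not in $A$, by the choice of $q_0$. Thus $\alpha^{\ell'}$ lies in the spectrum of $D_{\ell'}u$. By~\eqref{eq:light}, we have $\alpha^{\ell'}=\gamma^\ell$ for some $\gamma\in A$. Since $\gamma^\ell$ has order $q_0$ and $\ell\mid q_0$, the order of $\gamma$ is $q_0\ell$. This contradicts the choice of $q_0$.

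There are $O(1)$ types, so $T$ has $O(1+EN^{-\eps})$ prime factors in $(E,2E]$. All its prime factors lie in $(z,N]$. Summing over $E=2^jz<N$, $j\ge0$, gives
$$
\sum_{\ell\mid T}\frac1\ell\ll\frac1z+N^{-\eps}\log N\ll N^{-\delta}.
$$

\medskip\noindent\emph{Step 4: the periodic approximation.}
For $q\in\cQ$, let $q^*$ be the least common multiple of the conductors in $\Xi_q$. It divides $q$, so $q^*=O(L)$ by~\eqref{eq:orders}. It is determined by a subset of $\Xi$, so it takes at most $2^R$ values $t_1,\ldots,t_r$. If $\cQ$ is empty, take $r=t_1=1$.

Evaluating~\eqref{eq:type} at $n=1$ shows that, for $a$ coprime to $q$, the value $u_q(a)$ depends only on $a\bmod q^*$. Choose a $q^*$-periodic binary sequence $g_q$ that agrees with $u_q$ at these $a$, and put $g=\sum_qg_q$. Grouping the terms with equal $q^*$ writes $g$ as a sum of $r$ sequences of periods $t_1,\ldots,t_r$.

We have $g(n)=u(n)$ whenever $\gcd(n,T)=1$. By~\eqref{eq:u} and~\eqref{eq:sparse}, the number of $n\in[0,N)$ with $g(n)\ne s_n$ is at most
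$$
L+K+\sum_{\ell\mid T}N/\ell\ll N^{1-\delta}.
$$

\medskip\noindent\emph{Step 5: the peak.}
In $\F_2[X]$, write
$$
\prod_{i=1}^r(X^{t_i}+1)=X^{d_1}+\ldots+X^{d_k},\qquad0=d_1<\ldots<d_k=O(L).
$$
This polynomial is nonzero and vanishes at $1$, so $k$ is even and $2\le k\le k_0:=2^{2^R}$. As a shift operator it annihilates $g$. Hence $s_{n+d_1}+\ldots+s_{n+d_k}=0$ for all but $O(N^{1-\delta})$ values $0\le n<N-d_k$. Taking $U=N-d_k$ in the definition of $C_k(\cS,N)$ completes the proof.
\end{proof}

The applications use the theorem in the following form, obtained by taking $L=\lfloor N^{1-\eps}/(K+1)\rfloor$.

\begin{cor}\label{cor:result}
Let $m$, $\eps$ and $k_0$ be as above, let $\eta>0$, and let $N$ be sufficiently large in terms of $m,\eps,\eta$. If $\cS$ is multiplicative with $m$ classes up to $N$ and $C_k(\cS,N)\le(1-\eta)N$ for all even $k$ with $2\le k\le k_0$, then
$$
L(\cS,N)>N^{1-\eps}.
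$$
More generally, $L_K(\cS,N)>N^{1-\eps}/(K+1)$ whenever $K+1\le N^{1-\eps}$.
\end{cor}

Compared with Equation~\eqref{eq:CGGT} for fixed $k_0$, the bound grows from $\log N$ to $N^{1-\eps}$. This is impossible without a hypothesis such as multiplicativity. Indeed, let $N=2^r-1$, let $\alpha$ be a primitive element of $\F_{2^r}$, and consider the dual BCH sequence
$$
s_n=\operatorname{Tr}\big(\alpha^n+\alpha^{3n}+\ldots+\alpha^{(2k_0-1)n}\big).
$$
Its linear complexity is at most $k_0r$. Yet the BCH and Weil bounds give $C_k(\cS,N)\ll k_0\sqrt N\log N$ for all $k\le2k_0$.

\section{Some applications}

\textbf{Cyclotomic sequences}.
A cyclotomic sequence of order $m$ and period $p$ satisfies $s_n=F(\chi(n))$ for $p\nmid n$. Here $\chi$ is a character of order $m$ modulo $p$, and $F$ is a nonconstant function on the $m$th roots of unity. Redefine $\chi(p)=1$ and extend multiplicatively. Then the sequence is multiplicative with $m$ classes up to any $N\le p$.

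\begin{cor}\label{cor:cyclotomic}
Fix $m\ge2$ and $0<\eps<1$. For every sufficiently large prime $p$, every cyclotomic sequence $\cS$ of order $m$ and period $p$ satisfies
$$
L(\cS,N)>N^{1-\eps},\qquad\sqrt p(\log p)^2\le N\le p.
$$
In the same range, $L_K(\cS,N)>N^{1-\eps}/(K+1)$ whenever $K+1\le N^{1-\eps}$.
\end{cor}
\begin{proof}
We estimate the correlation as in~\cite{AW}. On the $m$th roots of unity write $(-1)^{F(x)}=\sum_{j=0}^{m-1}\gamma_jx^j$. Then $|\gamma_j|\le1$, and $|\gamma_0|\le1-2/m$ because $F$ is not constant.

Expand a correlation sum of order $k$ in this way. At most $k$ of its terms involve the index $0$. Apart from these, we obtain $\gamma_0^kU$ and fewer than $m^k$ sums
$$
\sum_{n}\chi\big((n+d_1)^{j_1}\cdots(n+d_k)^{j_k}\big),\qquad0\le j_i<m,
$$
with some $j_i\ne0$ and with coefficients of modulus at most $1$. The shifts are distinct modulo $p$, so the polynomial is not an $m$th power. It has at most $k$ distinct roots, and Weil's bound for incomplete sums gives $O(k\sqrt p\log p)$ for each sum. Thus
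\begin{equation}\label{eq:weil}
C_k(\cS,N)\le(1-2/m)N+O\big(km^k\sqrt p\log p\big).
\end{equation}
Now apply Corollary~\ref{cor:result} with $\eta=1/m$.
\end{proof}

\textbf{Hall's and Legendre's sequences}.
Let $g$ be a primitive root modulo $p$. Hall's sextic sequence equals $1$ exactly at the powers $g^i$ with $i\equiv0,1,3\pmod6$. The Ding--Helleseth--Lam sequence is defined likewise by $i\equiv0,1\pmod4$, see~\cite{AW}. Their known correlation estimates grow exponentially with $k$, which limits Equation~\eqref{eq:CGGT} to $(\log N)^2$. For bounded $k$ this growth is harmless. Table~\ref{tab:comparison} shows the gain. The exponent $1$ is optimal, since $L(\cS,N)\le N$.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Sequence & Order & Equation~\eqref{eq:CGGT} & Corollary~\ref{cor:cyclotomic}\\
\hline
Legendre, $p\equiv\pm1\pmod8$ & 2 & $N/\sqrt p$ & $N^{1-\eps}$\\
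Ding--Helleseth--Lam & 4 & $(\log N)^2$ & $N^{1-\eps}$\\
Hall & 6 & $(\log N)^2$ & $N^{1-\eps}$\\
\hline
\end{tabular}
\caption{Lower bounds on the $N$th linear complexity, up to constants, for large $p$ and $p^{1/2+\eps}\le N\le p$.}
\label{tab:comparison}
\end{table}

For the Legendre sequence, the idea of~\cite{GW} also gives an explicit bound in terms of the least quadratic nonresidue $\nu$. Let $\nu<N\le p$, $L=L(\cS,N)$ and $K=0$. The sequence $D_\nu u+u+1$ has linear complexity at most $2L+1$, vanishes on $[L,N/\nu)$, and equals $1$ at $0$. Hence $N/\nu<3L+1$, and so
$$
L(\cS,N)>N/(4\nu).
$$
This is the better bound when $\nu$ is small. Corollary~\ref{cor:cyclotomic} needs no information about $\nu$.

\medskip
\textbf{A fixed fraction of the period}.
When $N$ is comparable to $p$, the loss $N^\eps$ can be removed. We use a consequence of Furstenberg's theorem~\cite{Fu}, proved in effective form in~\cite{BLMV}. Let $a,b\ge2$ be coprime and let $\gamma>0$. Then, for all large primes $p$ and all $n$ with $p\nmid n$, the points $a^ib^jn/p$, $i,j\ge0$, meet every interval of length $\gamma$ modulo $1$.

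\begin{theorem}\label{thm:long}
Fix $m\ge2$ and $0<c\le1$. For every sufficiently large prime $p$, every cyclotomic sequence $\cS$ of order $m$ and period $p$ satisfies
$$
L(\cS,N)>cN/6^{m+1},\qquad cp\le N\le p.
$$
\end{theorem}
\begin{proof}
Suppose not, and take $u$ as in~\eqref{eq:u} with $K=0$ and $L=\lfloor cN/6^{m+1}\rfloor$. Let $b$ be the least power of $2^m$ with $b\ge2/c$. Then $b<2^{m+1}/c$, so $3^{m+1}bL\le N$. By Lemma~\ref{lem:invariance} with $z=3$, the period $T$ is odd and $D_{2^m}u=D_{3^m}u=u$.

For $(p+L)/b\le n<(p+N)/b$, both $n$ and $bn-p$ lie in $[L,N)$. Also $s_{bn-p}=s_n$, since $b$ is an $m$th power. So $u(bn-p)+u(n)$ vanishes on an interval of length $(N-L)/b\ge2L$, and hence identically. Thus $u(bn-p)=u(n)=u(bn)$ for all $n$. As $b$ is invertible modulo $T$, the sequence $u$ is $p$-periodic.

The function $u(n)+s_n$ on $\F_p$ is invariant under multiplication by $2^m$ and $3^m$, and it vanishes on $[N/2,N)$. By the density result above, it vanishes on $\F_p^*$. So $u$ is nonconstant, and its spectrum contains some $\alpha$ of order $p$. Moreover, $D_au=u$ for every $m$th power residue $a$, so the spectrum contains all the corresponding $\alpha^a$. This gives $L\ge(p-1)/m$, a contradiction.
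\end{proof}

\textbf{Short segments and growing order}.
For $N<\sqrt p$ the estimate~\eqref{eq:weil} is trivial. A zero-free half-plane can take its place. The hypothesis below holds with $\sigma=1/2$ under the generalized Riemann hypothesis, and the recent preprint~\cite{OAI} announces it unconditionally with $\sigma=7/8$. None of our other results depends on it.

\begin{theorem}\label{thm:short}
Let $1/2\le\sigma<1$, and assume that no Dirichlet $L$-function has a zero with $\Re s>\sigma$. Let $p$ be a prime that is sufficiently large in terms of $\sigma$, and let $\cS$ be a cyclotomic sequence of period $p$ and any order $m$. Then, for all $N\le p$ and $K\ge0$,
$$
L_K(\cS,N)\ge\left\lfloor\frac{N}{4(K+1)(m\log p)^{6/(1-\sigma)}}\right\rfloor.
$$
\end{theorem}
\begin{proof}
Put $z=(m\log p)^{3/(1-\sigma)}$ and $L=\lfloor N/(4(K+1)z^2)\rfloor$. Suppose that $L\ge1$ and $L_K(\cS,N)\le L$. Then $m\le z<p$ and $mL\le p/4$.

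Under the hypothesis, the explicit formula~\cite[Chapters~17 and~19]{Da} gives, for every character $\psi$ modulo $t\le p^3$,
$$
\sum_{n\le z}\Lambda(n)\psi(n)=e_\psi z+O_\sigma\big(z^\sigma(\log p)^2\big).
$$
Here $\Lambda$ is the von Mangoldt function, and $e_\psi$ is $1$ for principal $\psi$ and $0$ otherwise. For large $p$ the error is less than $z/(2m)$. This has two consequences. First, by orthogonality, $\chi$ takes all its $m$ values on $[1,z]$. Second, no nonprincipal $\psi$ agrees with the principal character on $[1,z]$. So the primes $\ell\le z$ with $\ell\nmid t$ generate $(\Z/t\Z)^*$.

The first consequence allows us to apply Lemma~\ref{lem:invariance} with $B=z$. Let $q\in\cQ$. Since $z\ge(\log p)^6$, Lemma~\ref{lem:analytic}(b) gives $\Psi(p^2,z)>p>mL$, and hence $q<p^2$. The number $pq\le p^3$ has no prime factor up to $z$. By the second consequence, $\cM$ meets every invertible class modulo $pq$.

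If $p\mid q$, then $\cM$ meets at least $p-1>mL$ classes modulo $q$, contrary to Lemma~\ref{lem:invariance}(c). So $p\nmid q$. Given $a\in\cM$, we can therefore find $h\in\cM$ with $h\equiv1\pmod p$ and $h\equiv a\pmod q$. Then $D_au_q=D_hu_q=u_q$. Summing over $q$, we get $D_au=u$ for all $a\in\cM$.

Choose $a_1,\ldots,a_m\le z$ at which $\chi$ takes its $m$ values. The interval $[L,N/z)$ has length at least $3(K+1)z$, so it contains more than $mK$ integers. For one of them, say $n$, none of the $a_in$ is an exception in~\eqref{eq:u}. Then
$$
F(\chi(a_i)\chi(n))=u(a_in)=u(n),\qquad i=1,\ldots,m.
$$
So $F$ is constant, a contradiction.
\end{proof}

Some power of $m$ must be lost here. If $2$ is an $m$th power modulo $p$ and $\alpha\in\overline{\F}_2$ has order $p$, consider the sum of $\alpha^{an}$ over the $m$th power residues $a$. It is a cyclotomic sequence of order $m$ with linear complexity $(p-1)/m$.

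\section{Conclusions}

For multiplicative sequences with a fixed number of classes, finitely many correlation measures control the $N$th linear complexity up to a factor $N^\eps$. This determines the exponent of the linear complexity profile of every cyclotomic sequence of fixed order for $\sqrt p(\log p)^2\le N\le p$, and it addresses the questions raised in~\cite{AW} and~\cite{W}.

The constants in Theorem~\ref{thm:main} are large, so that result is asymptotic. We do not prove the conjectured value $N/2+o(N)$. The threshold sequences in~\cite{CGGT}, built from Fermat quotients, discrete logarithms and inverses, need about $p$ classes and are not covered.

\end{document}
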